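# Contextual bandits with surrogate oracles: The price of convexity and optimal algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regret that stochastic contextual bandit algorithms can achieve by minimizing convex losses. For policy classes with metric entropy $\varepsilon^{-p}$, $p>1$, the minimax regret with $Q$ calls to an exact convex-loss oracle is $\tilde\Theta\big(\sqrt T\vee T^{\frac p{p+1}}(\log Q)^{-\frac1{p(p+1)}}\big)$. A smooth non-convex surrogate attains the statistically optimal rate $\tilde O(\sqrt T\vee T^{1-1/p})$ with $O(\sqrt T)$ calls, whereas convex losses need $\exp(T^{\Omega(1)})$. We also find the optimal rate for hinge-loss oracles, which answers a question of Foster and Krishnamurthy.

## 1 Introduction

In a *contextual bandit* problem (Langford and Zhang, 2008), a learner sees a context, takes one of $K$ actions, and learns the loss of that action alone. Over $T$ rounds it tries to do nearly as well as the best policy in a given class. Useful classes are too large to enumerate, so algorithms reach them through an *oracle* that minimizes an empirical loss. For finite classes and i.i.d. data, polynomially many oracle calls suffice for near-optimal regret (Dudík et al., 2011; Agarwal et al., 2014).

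Foster and Krishnamurthy (2018) extended the subject to surrogate losses and to nonparametric classes with metric entropy $\varepsilon^{-p}$. They proved regret bounds non-constructively and matched them with a hinge-loss oracle when $p>2$. They asked for an oracle-efficient algorithm when $p<2$, and more broadly how computation trades off against regret under surrogate losses.

We determine this tradeoff for i.i.d. data. It contains a gap that is absent under full information: *the oracle's loss has to be non-convex, although the loss we care about is linear in the policy.* Take $p=2$, the exponent of norm-bounded linear predictors. Then $Q$ convex minimizations give regret of order $T^{2/3}/(\log Q)^{1/6}$ and no better, while $O(\sqrt T)$ non-convex minimizations give order $\sqrt T$. The table lists the exponents of $T$.

| Method | $p\le1$ | $1<p\le2$ | $p>2$ |
|---|---|---|---|
| Foster–Krishnamurthy, non-constructive | $\frac{p+2}{p+4}$ | $\frac{p+2}{p+4}$ | $\frac p{p+1}$ |
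| Foster–Krishnamurthy, hinge oracle | left open | left open | $\frac p{p+1}$ |
| **Convex oracles, polynomially many calls (tight)** | $\frac12$ | $\frac p{p+1}$ | $\frac p{p+1}$ |
| **Non-convex surrogate (tight)** | $\frac12$ | $\frac12$ | $1-\frac1p$ |
| Full information, linear oracle | $\frac12$ | $\frac12$ | $1-\frac1p$ |

The first part of the paper finds the minimax regret as a function of the number of convex oracle calls. The lower bound is unconditional, and it lets the learner design a new convex loss for every call. It covers the standard policy optimization oracle, the hinge, logistic and square losses, and clipped or KL-regularized policy objectives.

The second part gives two algorithms. ReplayFTL attains the convex-oracle rate using only nonnegative weights, so it runs with an ordinary hinge-loss oracle. StableFTL applies it to a random smooth surrogate and attains the full-information rate for any class of randomized policies.

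### 1.1 Preliminaries

Pairs $(x_t,\ell_t)\in\mathcal X\times[0,1]^K$ are drawn i.i.d. The learner sees $x_t$, chooses $a_t\in[K]$, and observes $\ell_t(a_t)$. A *surrogate class* is a set $\mathcal G$ of maps $g:\mathcal X\to\mathbb R_+^K$ with $1\le\|g(x)\|_1\le M$. When $M=1$ it is a *policy class*, written $\Pi$. Set
$$L(g)=\mathbb E\langle\ell,g(x)\rangle,\qquad \mathrm{Regret}(T,\mathcal G)=\mathbb E\sum_{t=1}^T\ell_t(a_t)-T\inf_{g\in\mathcal G}L(g).$$

The benchmarks of Foster and Krishnamurthy are special cases. Let $\mathcal F$ consist of regressors $f:\mathcal X\to[-B,B]^K$ whose coordinates sum to zero. For $\gamma\in(0,1]$, let $\psi^\gamma(s)=\max\{1+s/\gamma,0\}$ and $\phi^\gamma=\min\{\psi^\gamma,1\}$. The *hinge benchmark* is $K^{-1}\psi^\gamma\circ\mathcal F$, with $M=1+B/\gamma$. The *ramp benchmark* is $\phi^\gamma\circ\mathcal F$, with $M=K$. Conversely, every policy class is a hinge benchmark through the affine map $f=\gamma(K\pi-\mathbf 1)$.

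Let $H(\varepsilon,\mathcal G)$ be the log covering number of $\mathcal G$ at sup-norm radius $\varepsilon$, on the worst set of $T^3$ contexts. It is at most the sequential metric entropy at depth $T^3$. Define
$$\mathfrak D(\mathcal G)=\sqrt T+\inf_{\alpha>0}\Big\{\alpha T+\sqrt T\int_\alpha^\infty\sqrt{H(\varepsilon,\mathcal G)}\,d\varepsilon\Big\}.$$
For bounded classes with entropy $\varepsilon^{-p}$ this is $\tilde O(\sqrt T\vee T^{1-1/p})$. By Dudley's bound, empirical risk minimization achieves that rate under full information.

A *query* is a function $\Phi(g)=\sum_i\varphi_i(g(x_i))$, with contexts and losses chosen by the learner. The oracle returns a minimizer over the class, which the learner may evaluate anywhere. We assume that minimizers exist and require guarantees for every tie-breaking rule. The learner knows an entropy bound but has no other access to the class. Two kinds of query matter here:

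- A query is *convex* if each $\varphi_i$ is convex, with the value $+\infty$ allowed.
- A query is *weighted* if $\varphi_i(s)=w_is_{a_i}$ with $w_i\ge0$. For the hinge benchmark this is weighted hinge-loss minimization.

The letter $C$ denotes absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$ and dependence on $p$. They also hide any of $K,B,\gamma,M$ that are not displayed.

**Related work.** Oracle-efficient algorithms are best understood for finite classes. Recent results give first-order bounds with nonnegative weights (Marinov, 2027) and square-root regret against adversarial losses (Banihashem and Hajiaghayi, 2026). For nonparametric classes the closest work is by Bibaut et al. (2020). They obtain $\tilde O(\sqrt T)$ for $p<1$ using constrained classification and least-squares oracles, and analyze $\varepsilon$-greedy for larger classes. Girard et al. (2025) work with the entropy of $\log\Pi$. Regression-based methods (Foster and Rakhlin, 2020) need a correct model of the losses, which we do not assume.

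The oracle lower bound of Hazan and Koren (2016) needs adversarial data. Known limitations of convex surrogates in supervised learning (Long and Servedio, 2010) concern a non-convex target. Here the data are i.i.d., and the target itself is a permitted query.

Several techniques are borrowed. ReplayFTL combines the variance-versus-regret induction of Agarwal et al. (2014), the counterfactual counts of Xu and Zeevi (2020), and implicit exploration (Neu, 2015). Its analysis uses covers from below, following Foster and Krishnamurthy, and an exponential inequality of the type in Bercu and Touati (2008). Square-root geometry plays a related role in Srebro et al. (2010) and Eldowa et al. (2024). StableFTL uses Kingman's (1975) normalized stable measure, and treats fine scales only with small probability, in the spirit of Rhee and Glynn (2015). Section 2 uses $\varepsilon$-nets (Haussler and Welzl, 1987), a conditioning argument of Csiszár (1984), and halving (Littlestone, 1988).

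## 2 Regret achievable with convex losses

To see where the gap comes from, consider a safe action and a risky action with noisy losses. The risky action is better on a hidden $\rho$ fraction of contexts and worse elsewhere. One policy in the class plays it exactly on the hidden set. Statistically, about $1/\rho$ trials of the risky action identify this policy.

An oracle can be distracted for much longer. A decoy that shifts probability of order $\rho$ toward the lucky trials looks just as good on the sample. Such decoys differ only at scale $\rho$, where the class may have entropy $\rho^{-p}$, so they can fit $\rho^{-p}$ trials. The learner either pays for that many trials or forgoes $\rho T$. The two costs balance at $T^{p/(p+1)}$.

**Hiding a policy.** A proof has to handle nonlinear queries and queries on unexplored contexts. The next lemma supplies one set of decoys for all of them.

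**Lemma 1 (Masking).** *Let $1/N\le\rho\le1/10$, $k\ge\log N$ and $n\ge1$. There is a finite set $\mathcal U\subset[0,1]^N$ with the following properties.*

1. *For $\varepsilon\le1$, its sup-norm entropy is at most $C\varepsilon^{-1}\big(k+\rho n\mathbf 1\{\varepsilon<2\rho\}\big)\log N$.*
2. *Let $\xi\in\{0,1\}^N$ have independent coordinates with means $q_x\in[2\rho/3,3\rho/2]$, at most $n$ of which differ from $\rho$. If $\Phi(u)=\sum_x\varphi_x(u_x)$ with each $\varphi_x:[0,1]\to\mathbb R\cup\{+\infty\}$ convex, then*
$$\mathbb P\Big(\Phi(\xi)<\min_{u\in\mathcal U}\Phi(u)\Big)\le e^{-k}.$$

**The tradeoff.** Let $V_p(T,Q)$ be the minimax regret of algorithms that make at most $Q$ convex queries. The worst case is over all distributions and all policy classes on $T^3$ contexts with $H(\varepsilon,\Pi)\le\varepsilon^{-p}$ for every $\varepsilon$. Computation outside the oracle is unrestricted.

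**Theorem 2 (The price of convexity).** *Fix $p>1$ and $K\ge2$. For $T\ge20$ and $T\le Q\le e^{T/2}$,*
$$V_p(T,Q)=\tilde\Theta\left(\sqrt T\ \vee\ \frac{T^{\frac p{p+1}}}{(\log Q)^{\frac1{p(p+1)}}}\right).$$

Without the oracle restriction, the remaining obstruction is the usual statistical one.

**Proposition 3.** *For each $p>0$ and $T$, there is a policy class with entropy at most $\varepsilon^{-p}$ on which every algorithm has worst-case regret $\tilde\Omega(\sqrt T\vee T^{1-1/p})$. This holds even if the algorithm knows the class and has full information.*

Section 3.2 attains this rate with few non-convex queries. By Theorem 2, attaining it with convex queries requires $\log Q=\tilde\Omega\big(T^{1\wedge p(p-1)/2}\big)$.

**Remark 1.** Since $f=\gamma(K\pi-\mathbf 1)$ is affine, the lower bound applies to the hinge benchmark and to all convex losses of the scores. In particular, the exponent of Foster and Krishnamurthy's SmoothFTL algorithm is optimal for its oracle.

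**Remark 2.** Realizability does not remove the gap. For polynomial $Q$, the proof also gives regret $\Omega(T^{p/(p+1)})$ on classes with entropy $O(\varepsilon^{-p}\log^2T)$ that contain the Bayes-optimal policy. That policy is deterministic, and every context has a constant loss gap.

**Remark 3.** For $p\ge2$ the lower bound also holds for convex policy classes. A query may then be any finite convex function of the whole policy, whether or not it is a sum over contexts.

## 3 Efficient algorithms

Both algorithms in this section work on arbitrary context spaces. Apart from oracle calls and policy evaluations, they run in polynomial time.

### 3.1 ReplayFTL

ReplayFTL follows the leader on losses that are discounted for rarely played actions. After policies $\pi_1,\dots,\pi_{j-1}$, the discount is
$$c_j(x,a)=\Big(1+\sum_{i<j}\pi_i(x)_a\Big)^{-1}.$$

**Algorithm 1 (ReplayFTL).** Given a batch size $n$, repeat the following for $j=1,2,\dots$ until $T$ rounds have passed.

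1. If $j$ is a power of two, empty the dataset. Replay each $\pi_i$, $i<j$, for $n$ rounds. Store each observed pair $(x,a)$ with weight $w=\ell(a)\,c_j(x,a)$.
2. Let $g_j$ minimize $\sum w\,g(x)_a$ over $g\in\mathcal G$, where the sum is over the dataset. Set $\pi_j(x)=g_j(x)/\|g_j(x)\|_1$.
3. Play $\pi_j$ for $n$ rounds. Store each observed pair with weight $w=\ell(a)\,c_j(x,a)\,c_{j+1}(x,a)$.

Each weighting function is fixed before its data arrive, so no complexity bound on the discounts is needed. Write $\sqrt{\mathcal G}$ for the class of coordinatewise square roots.

**Theorem 4.** *For any surrogate class, ReplayFTL with a suitable batch size makes $O(\sqrt{KT})$ weighted queries and achieves either of the following bounds, with $\alpha>0$ arbitrary:*
$$\text{(a)}\quad\mathrm{Regret}(T,\mathcal G)\le\tilde O\Big(M\sqrt{KT}+\alpha^2KT+\sqrt{MKT}\int_\alpha^\infty\sqrt{H(h^2,\mathcal G)}\,dh\Big),$$
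$$\text{(b)}\quad\mathrm{Regret}(T,\mathcal G)\le\tilde O\Big(M\sqrt{KT}+\sqrt{MK}\;\mathfrak D\big(\sqrt{\mathcal G}\big)\Big).$$

In (a), take $\alpha=T^{-1/2}$ if $p\le1$ and $\alpha^{2(p+1)}=AM/(KT)$ if $p>1$. This gives the next corollary.

**Corollary 5.** *Suppose $H(\varepsilon,\mathcal G)\le A\varepsilon^{-p}$ with $A\ge1$. The regret is $\tilde O(\sqrt{AT})$ for $p\le1$, and $\tilde O\big(M\sqrt{KT}+(AM)^{\frac1{p+1}}(KT)^{\frac p{p+1}}\big)$ for $p>1$.*

**Example 1 (Hinge oracle).** If $\mathcal F$ has entropy $\varepsilon^{-p}$, weighted hinge-loss minimization gives regret $\tilde O(\sqrt T\vee T^{p/(p+1)})$ against the hinge benchmark. Foster and Krishnamurthy asked for $T^{(p+2)/(p+4)}$ when $p<2$. The new exponent is smaller throughout that range, and it is optimal by Remark 1 and Proposition 3.

**Example 2 (Margin bounds).** Take the squared ramp, $\mathcal G=(\phi^\gamma)^2\circ\mathcal F$. It lies below both the ramp and the margin indicator $\mathbf 1\{f(x)_a\ge-\gamma\}$, and its square root is $1/\gamma$-Lipschitz. Part (b) gives margin regret $\tilde O(K^{3/2}\mathfrak D(\mathcal F)/\gamma)$, which is $\tilde O(\sqrt T/\gamma)$ for $p\le2$.

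**Example 3 (Softmax policies).** The square root of the softmax map is $1$-Lipschitz in sup norm. For softmax policies with logit class $\mathcal F$, the standard policy oracle therefore gives regret $\tilde O(\sqrt K\,\mathfrak D(\mathcal F))$. Bounding the entropy of the logits avoids the gap of Theorem 2.

### 3.2 StableFTL

Part (b) of Theorem 4 gives the full-information rate for $\sqrt\Pi$, which can be much more complex than $\Pi$. To close the difference we need a map of the simplex whose square root is Lipschitz and which preserves every policy's loss. A random map can preserve the loss on average. For $\zeta\in(\mathbb R\setminus\{0\})^K$, define
$$\sigma_\zeta(q)_a=\frac{(q_a/\zeta_a)^2}{\sum_b(q_b/\zeta_b)^2}.$$
In terms of logits, this halves the temperature and adds a bias.

**Lemma 6.** *The map $\sqrt{\sigma_\zeta}$ is Lipschitz on the simplex in sup norm, with constant $\Lambda=2\|\zeta\|_2\sum_a|\zeta_a|^{-1}$. If $\zeta\sim\mathcal N(0,I_K)$, then $\mathbb E\,\sigma_\zeta(q)=q$ for every $q$, and $\mathbb E\min\{\Lambda,T\}\le2K(2+\sqrt K\log T)$.*

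StableFTL draws $\zeta$ once and runs ReplayFTL on $\sigma_\zeta\circ\Pi$. Its queries minimize the smooth, bounded surrogate $\sum w\,\sigma_\zeta(\pi(x))_a$ over $\pi\in\Pi$.

**Theorem 7.** *For any policy class, StableFTL makes $O(\sqrt{KT})$ queries and satisfies $\mathrm{Regret}(T,\Pi)\le\tilde O(K^2\,\mathfrak D(\Pi))$.*

For entropy $\varepsilon^{-p}$ this matches Proposition 3. For Lipschitz policies on $[0,1]^p$ with $p\ge2$, it reaches $T^{(p-1)/p}$, the lower end of the gap left open by Foster and Krishnamurthy.

The separation does not depend on randomizing the surrogate. Deterministic policies are fixed by $\sigma_{\mathbf 1}$. So when $p\le2$, ReplayFTL on $\sigma_{\mathbf 1}\circ\Pi$ already has regret $\tilde O(\sqrt T)$ on the instances of Remark 2.

## 4 Discussion

Under full information, an oracle for the true loss attains the optimal rate. Under bandit feedback it does not, and neither does any collection of convex losses queried subexponentially often. A suitable non-convex surrogate restores the optimal rate.

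The results have three limitations. Theorem 2 concerns oracle access to a worst-case class, and particular classes may be easier. Its upper bound for large $Q$ uses a finite context space. Theorem 7 holds in expectation over a heavy-tailed random choice, and its factor $K^2$ is probably loose. It would be interesting to find the corresponding tradeoff for adversarial losses and for sampling oracles.

## A Lower bounds from Section 2

### A.1 Proof of Lemma 1

Write $\nu_z$ for the product Bernoulli law with mean $z\in[0,1]^N$, and let $\nu=\nu_{\rho\mathbf 1}$.

**Construction.** By Sauer's lemma, halfspaces cut at most $2^{(N+1)^2}$ subsets out of $\{0,1\}^N$. Draw $\lceil(N+1)^2e^{84k}\rceil$ points from $\nu$. By a union bound, with positive probability they meet every halfspace of $\nu$-measure at least $e^{-84k}$. Fix such a set $\mathcal R$.

Let $\mathcal A$ be the set of binary vectors within Hamming distance $\lceil98k\rceil$ of $\mathcal R$. Let $\mathcal P$ be the polytope
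$$[0,1]^N\cap\big\{\rho\mathbf 1+u+v:\ \|u\|_1\le42k,\ \|v\|_\infty\le\rho,\ \|v\|_1\le\rho n\big\}.$$
The set $\mathcal U$ consists of $\mathcal A$ and the vertices of $\mathcal P$.

**Entropy.** We have $\log|\mathcal A|\le Ck\log N$. Rounding coordinates toward zero covers an $\ell_1$ ball of radius $r$ by $(2N+1)^{r/\varepsilon}$ sup-norm balls of radius $\varepsilon$. For $\varepsilon\ge2\rho$, cover $u$ at radius $\varepsilon/2$ and ignore $v$. For smaller $\varepsilon$, cover $u+v$. This covers all of $\mathcal P$ and proves part 1.

**The hull contains a relative entropy ball.** Suppose that $y\in[0,1]^N$ satisfies $\sum_x\mathrm{kl}(y_x\|q_x)\le k$, where $\mathrm{kl}$ is binary relative entropy. We show that $y\in\operatorname{conv}\mathcal U$.

Put $\delta=y-q$ and $I=\{x:|\delta_x|>\rho/4\}$. Taylor's theorem gives
$$\mathrm{kl}(y_x\|q_x)\ge\frac{\delta_x^2}{2\max\{y_x,q_x\}}.$$
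The maximum is at most $7|\delta_x|$ on $I$ and at most $7\rho/4$ off $I$. Hence $\sum_I|\delta_x|\le14k$, and
$$|I|\le\frac{56k}\rho,\qquad\sum_Iy_x\le98k,\qquad\sum_I|y_x-\rho|\le42k,\qquad\sum_{I^c}\delta_x^2\le\frac72\rho k.$$

Let $y'$ and $y''$ both equal $y$ on $I$. Off $I$, let $y'_x=\rho+2\delta_x$ and $y''_x=2q_x-\rho$. Then $y=(y'+y'')/2$. Taking $u=(y-\rho\mathbf 1)\mathbf 1_I$ and $v=2(q-\rho\mathbf 1)\mathbf 1_{I^c}$ shows that $y''\in\mathcal P$.

Now let $z=y'\mathbf 1_{I^c}$. Its nonzero entries lie in $[\rho/2,3\rho/2]$, and $\sum_x(z_x-\rho)^2\le70\rho k$. Therefore
$$\mathbb E_\nu\Big(\frac{d\nu_z}{d\nu}\Big)^2=\prod_x\Big(1+\frac{(z_x-\rho)^2}{\rho(1-\rho)}\Big)\le e^{78k}.$$

Fix $w\in\mathbb R^N$. Let $X=\langle w,\beta-z\rangle$ with $\beta\sim\nu_z$, and let $W=\max_{x\notin I}|w_x|$. Then $X\le NW$. Jensen's inequality, conditioning on a coordinate that attains $W$, gives $\mathbb EX_+=\frac12\mathbb E|X|\ge W\rho/3$. Thus
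$$\mathbb P(X\ge0)\ge\frac\rho{3N}\ge N^{-3},$$
and this is trivial if $X\equiv0$.

By Cauchy–Schwarz, the halfspace $\{\beta:\langle w,\beta\rangle\ge\langle w,z\rangle\}$ has $\nu$-measure at least $N^{-6}e^{-78k}\ge e^{-84k}$, so it meets $\mathcal R$. Since $w$ was arbitrary, $z\in\operatorname{conv}\mathcal R$. The members of $\mathcal R$ used to represent $z$ must vanish on $I$.

The vector $y\mathbf 1_I$ has entries in $[0,1]$ and sum at most $98k$. It is therefore a mixture of binary vectors supported in $I$ with at most $\lceil98k\rceil$ ones. It follows that $y'=z+y\mathbf 1_I\in\operatorname{conv}\mathcal A$, which proves the claim.

**Conclusion.** Let $E$ be the event in part 2, and suppose $\mathbb P(E)>e^{-k}$. Put $y=\mathbb E[\xi\mid E]$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_x\mathrm{kl}(y_x\|q_x)\le\log\frac1{\mathbb P(E)}<k.$$
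Thus $y\in\operatorname{conv}\mathcal U$.

Define $\bar\Phi(u)=\sum_x[(1-u_x)\varphi_x(0)+u_x\varphi_x(1)]$, with $0\cdot\infty=0$. This function is affine, dominates $\Phi$, and equals $\Phi$ on binary vectors. Hence
$$\min_{\mathcal U}\Phi\le\bar\Phi(y)=\mathbb E[\Phi(\xi)\mid E]<\min_{\mathcal U}\Phi,$$
a contradiction. ∎

### A.2 The lower bound in Theorem 2

**The instance.** Set
$$N=T^3,\qquad k=\log(QT^3)\le T,\qquad\rho=\tfrac1{10}(k/T)^{\frac1{p+1}},\qquad n=\lceil2\rho T\rceil,$$
and take $\mathcal U$ from Lemma 1. Draw $\xi\sim\nu$. Contexts are uniform on $[N]$. Action 1 has loss $1/2$. Action 2 has a Bernoulli loss with mean $0.4$ if $\xi_x=1$ and mean $0.6$ otherwise. Any further action has loss 1.

Identify a vector $u$ with the policy that plays action 2 with probability $u_x$ and action 1 otherwise. Since $\rho n\le3k\rho^{1-p}$, part 1 of Lemma 1 bounds the entropy of $\mathcal U\cup\{\xi\}$ by $C_pk\log T\cdot\varepsilon^{-p}$, where $C_p\ge1$ depends only on $p$. Let
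$$\theta=(C_pk\log T)^{-1/p},\qquad\Pi=\theta\,(\mathcal U\cup\{\xi\}).$$
Then $H(\varepsilon,\Pi)\le\varepsilon^{-p}$. The oracle breaks ties in favor of $\theta\mathcal U$, in a fixed order.

Averaged over $\xi$, the policy $\theta\xi$ has loss $\frac12-\frac{\theta\rho}{10}$. The learner's expected total loss is at least $T/2+\mathbb EY$, where
$$Y=\frac1{10}\sum_{t=1}^T\mathbf 1\{a_t=2\}(1-2\xi_{x_t}).$$
We show that $\mathbb EY\ge-1$.

A context repeats with probability at most $1/(2T)$, and $|Y|\le T/10$. Sampling contexts without replacement therefore changes $\mathbb EY$ by at most $1/10$. We make this change.

**The blind run.** Run the learner a second time with the same randomness, answering every query from $\theta\mathcal U$ alone. Call its actions $a'_t$. Let $\tau$ be the round in which it plays action 2 for the $n$th time, with $\tau=\infty$ if there is none.

In this run the oracle reveals nothing about $\xi$. Each play of action 2 multiplies the odds of one fresh coordinate by $3/2$ or $2/3$. So at any query made before the $n$th such play, the posterior of $\xi$ satisfies the hypothesis of Lemma 1.

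A convex query, viewed as a function of $u$ through the policy $\theta u$, has the form required by the lemma. By a union bound, the two runs agree through round $\tau\wedge T$ except with probability $Qe^{-k}=T^{-3}$. When they agree, $Y\ge Y'$, where
$$10Y'=\sum_{t\le\tau\wedge T}\mathbf 1\{a'_t=2\}(1-2\xi_{x_t})-\sum_{\tau<t\le T}\xi_{x_t}.$$
The bit $\xi_{x_t}$ is independent of $a'_1,\dots,a'_t$. Hence
$$10\,\mathbb EY'\ge\big((1-2\rho)n-\rho T\big)\,\mathbb P(\tau\le T)\ge0.$$
Since $|Y'|\le T/10$, we obtain $\mathbb EY\ge-1$ in the original process.

For some $\xi$, the regret is therefore at least
$$\frac{\theta\rho T}{10}-1=\frac{T^{\frac p{p+1}}\,k^{-\frac1{p(p+1)}}}{100\,(C_p\log T)^{1/p}}-1.$$
Since $k\le4\log Q$, this gives the second term of the theorem. The term $\sqrt T$ is the standard lower bound for two constant policies. ∎

Taking $\theta=1$ in this proof gives Remark 2.

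For Remark 3, replace $\mathcal U\cup\{\xi\}$ by its convex hull. By Hoeffding's inequality, each point of $\operatorname{conv}(\mathcal A\cup\{\xi\})$ is within $\varepsilon$ of an average of $O(\varepsilon^{-2}\log N)$ members. For $p\ge2$, the entropy bound thus grows by one logarithmic factor.

Now let $u$ minimize a finite convex query over $\operatorname{conv}\mathcal U$. There is a subgradient $w$ at $u$ with $\langle w,u\rangle=\min_{\mathcal U}\langle w,\cdot\rangle$. The point $u$ remains optimal over the larger hull unless $\langle w,\xi\rangle<\min_{\mathcal U}\langle w,\cdot\rangle$. Lemma 1 bounds the probability of this event, and the rest of the proof is unchanged.

### A.3 Proof of Proposition 3

Two constant policies give $\sqrt T$. For the other term, let contexts be uniform on $\mathbb F_{2^r}$, where $T^2\le2^r<2T^2$. Let $\xi_x$ be the first bit of a uniformly random polynomial of degree less than $T$, evaluated at $x$. These bits are uniform and $T$-wise independent.

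Let $\Pi$ consist of all the resulting policies $\theta\xi$, with $\theta=(rT\log2)^{-1/p}$. Its entropy is at most $\theta^{-p}$ below scale $\theta$ and zero above it.

Use the losses $(1/2,\,1-\xi_x)$. The expected number of repeated contexts is at most one, so every learner has expected total loss at least $T/2-1$. The policy $\theta\xi$ has expected loss $1/2-\theta/4$. The regret is therefore at least $\theta T/4-1$. ∎

## B Analysis of ReplayFTL

We may assume that the distribution is supported on $T^3$ points. To see this, replace it by the empirical distribution of $T^3$ independent draws. A sample of size $T$ from the latter can be coupled to agree with a true sample, except with probability $1/(2T)$. The learner's expected loss thus changes by at most $1/2$, and the expected optimal loss can only decrease.

### B.1 A deviation inequality

Let $(x_t,a_t,w_t)_{t\le m}$ be adapted to a filtration, with $w_t\in[0,1]$ and contexts in this finite support. For a function $u$, put
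$$Z(u)=\sum_tw_t\,u(x_t)_{a_t},\qquad V(u)=\sum_tw_t^2\,u(x_t)_{a_t}.$$
Define $\bar Z$ and $\bar V$ by replacing each summand with its conditional expectation given the past. We treat the two parts of Theorem 4 together:

- In case (a), let $\mathsf H(h)=H(h^2,\mathcal G)$, and let $m'$ be an almost sure upper bound on $\bar Z(\mathbf 1)$.
- In case (b), let $\mathsf H(h)=H(h,\sqrt{\mathcal G})$ and $m'=m$.

Put $J=\sqrt M+\int_\alpha^\infty\sqrt{\mathsf H(h)}\,dh$.

**Lemma 8.** *With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
$$|Z(g)-\bar Z(g)|\le\tfrac18\bar V(g)+\Gamma,\qquad\text{where }\Gamma=C\big(J^2\log(6/\delta)+\alpha^2m'\big).$$

**Proof.** For every real $s$, we have $e^{s-s^2/2}\le1+s+s^2/2$. So for any bounded adapted sequence $s_t$, the process
$$\exp\sum_t\Big(s_t-\frac{s_t^2}2-\mathbb E_{t-1}\Big[s_t+\frac{s_t^2}2\Big]\Big)$$
is a supermartingale. Take $s_t=\pm\lambda w_tu(x_t)_{a_t}$. For fixed $u$ and $\lambda>0$, with probability at least $1-2e^{-r}$,
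$$|Z(u)-\bar Z(u)|\le\frac\lambda2\big(V(u^2)+\bar V(u^2)\big)+\frac r\lambda.\tag{1}$$

*Covers from below.* Let $h_i=2^{-i}\sqrt M$. Let $i_*$ be the largest $i\ge0$ with $h_i\ge2\alpha$, or $0$ if there is none. Then $h_*:=h_{i_*}\le\min\{4\alpha,\sqrt M\}$.

Set $u_0=0$. For $i\ge1$, let $v$ be the center associated with $g$ in the cover that defines $\mathsf H(h_i)$. Put $u_i=(v-h_i^2)_+$ in case (a), and $u_i=(v-h_i)_+^2$ in case (b). In both cases $u_i$ takes at most $e^{\mathsf H(h_i)}$ values as $g$ varies, and
$$0\le g-u_i\le4h_i\sqrt g.$$
Consequently $(u_i-u_{i-1})^2\le64h_i^2g$. In case (a) we also have $g-u_i\le2h_i^2$.

*Chaining.* Set
$$\eta=\tfrac1{48},\qquad r_i=2\mathsf H(h_i)+i+\log(6/\delta),\qquad\Sigma=\sum_{i=1}^{i_*}h_i\sqrt{r_i}\le CJ\sqrt{\log(6/\delta)}.$$
Apply (1) to every possible increment $u_i-u_{i-1}$, with $r=r_i$ and $\lambda=\eta\sqrt{r_i}/(32h_i\Sigma)$. The total failure probability is at most $\delta/5$. Summing over $i$ gives
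$$|Z(u_{i_*})-\bar Z(u_{i_*})|\le\eta\big(V(g)+\bar V(g)\big)+32\Sigma^2/\eta.$$

*The remainder.* The function $g-u_{i_*}$ is nonnegative, so its deviation is at most the larger of $Z(g-u_{i_*})$ and $\bar Z(g-u_{i_*})$.

In case (b), use the pointwise bound $w(g-u_{i_*})\le\eta w^2g+4h_*^2/\eta$.

In case (a), use $g-u_{i_*}\le2h_*^2$. Inequality (1) with $u=\mathbf 1$ and $\lambda=1$ gives $Z(\mathbf 1)\le3m'+2\log(6/\delta)$, except with probability $\delta/3$.

In both cases, for a suitable constant in $\Gamma$,
$$|Z(g)-\bar Z(g)|\le\tfrac1{24}\big(V(g)+\bar V(g)\big)+\Gamma/2.\tag{2}$$

*Removing $V$.* Repeat the argument with weights $w_t^2\le w_t$. It bounds $V(g)-\bar V(g)$ by the right side of (2), so $V(g)\le2\bar V(g)+\Gamma$. Substituting this into (2) proves the lemma. ∎

### B.2 Proof of Theorem 4

Assume $n\le T$. For a power of two $s$, call the steps $s\le j<2s$ *epoch $s$*. Let $S$ be the largest power of two with $(S-1)n<T$, so that $S\le T$ and $Sn\le2T$. For the analysis, continue the algorithm to the end of epoch $S$. Define
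$$R(g)=L(g)-\inf_{\mathcal G}L\ge0,\qquad b_j(g)=\mathbb E_{x,\ell}\sum_a\ell(a)\,g(x)_a\,c_j(x,a).$$

**The empirical objective.** Consider the dataset at step $j$ of epoch $s$. Since $c_i-c_{i+1}=\pi_ic_ic_{i+1}$,
$$c_s\sum_{i<s}\pi_i+\sum_{i=s}^{j-1}\pi_ic_ic_{i+1}=1-c_j,$$
$$c_s^2\sum_{i<s}\pi_i+\sum_{i=s}^{j-1}\pi_i(c_ic_{i+1})^2\le c_s(1-c_s)+c_s^2=c_s.$$
Therefore
$$\bar Z(g)=n\big(L(g)-b_j(g)\big),\qquad\bar V(g)\le n\,b_s(g),\qquad\bar Z(\mathbf 1)\le nK.$$
The dataset has at most $4T$ entries.

Apply Lemma 8 at every step $j<2S$ with $\delta=1/(2T^2)$. Failure contributes at most 1 to the expected regret. Otherwise, writing $d=\Gamma/n$, the optimality of $g_j$ gives, for every $g$,
$$R(g_j)-b_j(g_j)\le R(g)-b_j(g)+\tfrac18\big(b_s(g)+b_s(g_j)\big)+2d.\tag{3}$$

**A potential bound.** We have $g_j\le M\pi_j$ and $\pi_jc_j\le2\log(1+\pi_jc_j)=2\log(c_j/c_{j+1})$. Telescoping gives
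$$\sum_{j<2S}b_j(g_j)\le P:=2MK\log(2T).$$

**Induction over epochs.** Let $e_s=4P/s+3d$. We claim that
$$b_s(g)\le2R(g)+e_s\quad\text{for all }g\in\mathcal G.\tag{4}$$
For $s=1$ this holds because $b_1(g)\le M$. If it holds for $s$, then (3) becomes
$$\tfrac34R(g_j)+b_j(g)\le\tfrac54R(g)+b_j(g_j)+\tfrac14e_s+2d.$$
Average over the epoch, and use $b_j\ge b_{2s}$ and the potential bound. This yields
$$\frac3{4s}\sum_{j=s}^{2s-1}R(g_j)+b_{2s}(g)\le\tfrac54R(g)+e_{2s}.$$
Dropping the first term proves (4) for $2s$. Dropping the second term and letting $R(g)\to0$ gives
$$\sum_{j=s}^{2s-1}R(g_j)\le3P+4sd.$$

**Summing the regret.** Since $\pi_j\le g_j$, a round played with $\pi_j$ contributes at most $R(g_j)$. A policy from epoch $s$ is played in $1+\log_2(S/s)$ batches. Hence
$$\mathrm{Regret}\le1+n\sum_s\Big(1+\log_2\frac Ss\Big)(3P+4sd)=\tilde O\Big(nMK+\frac{T\Gamma}n\Big).$$

In case (a), $m'=nK$ and we take $n=\lceil J\sqrt{T/(MK)}\rceil$. In case (b), $m'\le4T$ and we take $n=\lceil(J+\alpha\sqrt T)\sqrt{T/(MK)}\rceil$, then optimize $\alpha$. This gives both bounds. If $n$, $K$ or $M$ exceeds $T$, the bounds exceed $T$ and are trivial.

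Finally, $n\ge\sqrt{T/K}$, so the algorithm makes $O(\sqrt{KT})$ queries. ∎

## C Analysis of StableFTL

**Proof of Lemma 6.** Put $u_a=q_a/|\zeta_a|$, so that $\sqrt{\sigma_\zeta(q)}=u/\|u\|_2$. Cauchy–Schwarz gives $1=\sum_au_a|\zeta_a|\le\|u\|_2\|\zeta\|_2$. Thus, for another point $q'$ of the simplex,
$$\Big\|\frac u{\|u\|_2}-\frac{u'}{\|u'\|_2}\Big\|_2\le\frac{2\|u-u'\|_2}{\|u\|_2}\le\Lambda\|q-q'\|_\infty.$$

For a standard Gaussian, $\mathbb Ee^{-s/\zeta_a^2}=e^{-\sqrt{2s}}$. Hence $\mathbb Ee^{-su_a^2}=e^{-q_a\sqrt{2s}}$. Differentiating this identity and using independence, we get
$$\mathbb E\,\sigma_\zeta(q)_a=\int_0^\infty\mathbb E\big[u_a^2e^{-s\|u\|_2^2}\big]\,ds=\int_0^\infty\frac{q_a}{\sqrt{2s}}\,e^{-\sqrt{2s}}\,ds=q_a.$$

Finally, $\|\zeta\|_2/|\zeta_a|\le1+\|\zeta_{-a}\|_2/|\zeta_a|$. The density of $|\zeta_a|$ is at most 1, so the last ratio exceeds $t$ with probability at most $\sqrt K/t$. Integrate up to $T$ and sum over $a$. ∎

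**Proof of Theorem 7.** Condition on $\zeta$. Moving the centers of a cover into $\Pi$ at most doubles its radius. Lemma 6 therefore gives $\mathfrak D(\sqrt{\sigma_\zeta\circ\Pi})\le2\Lambda\,\mathfrak D(\Pi)$.

Regret never exceeds $T$. So by Theorem 4(b), every $\pi\in\Pi$ satisfies
$$\mathbb E\Big[\sum_t\ell_t(a_t)\,\Big|\,\zeta\Big]-T\,L(\sigma_\zeta\circ\pi)\le\tilde O\big(\sqrt K\,\mathfrak D(\Pi)\big)\cdot\min\{\Lambda,T\}.$$
Take expectations. By Lemma 6, $\mathbb E\,L(\sigma_\zeta\circ\pi)=L(\pi)$ and $\mathbb E\min\{\Lambda,T\}=\tilde O(K^{3/2})$. ∎

## D The upper bound in Theorem 2

We spend the queries on describing the class explicitly down to a scale $\theta$, and then treat the coarse and fine parts separately.

Let $\theta=(C'\log T/\log Q)^{1/p}$, where $C'$ is sufficiently large in terms of $p$ and $K$. If $\theta>1/(8K)$, then $\log Q=O(\log T)$ and Corollary 5 suffices. Assume otherwise.

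**Finding a cover.** View a policy as a vector indexed by $i\in\mathcal X\times[K]$. A *test* is a constraint $\pi_i\ge t$ or $\pi_i\le t$, with $t\in\theta\mathbb Z\cap[0,1]$. A vector *clearly fails* a test if it violates it by more than $\theta$.

Choose $m=O(\theta^{-p})$ with $2^m>\exp((2/\theta)^p)$. Any subset of $\Pi$ with pairwise distances greater than $\theta$ then has fewer than $2^m$ members. There are at most $\exp(O(m\log T))\le\sqrt Q$ lists of at most $m$ tests.

Start with $\mathcal C=\emptyset$ and process the lists in turn. One convex query finds a policy that passes the list, if there is one. Add that policy to $\mathcal C$ if every current member clearly fails some test on the list. The members of $\mathcal C$ are more than $\theta$ apart, so $|\mathcal C|<2^m$.

At the end, every feasible list has *survivors*, meaning members of $\mathcal C$ that clearly fail none of its tests. Call their coordinatewise median the *center* of the list.

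Every $\pi\in\Pi$ is within $2\theta$ of some center. To see this, start with the empty list. Suppose $\pi$ differs from the current center by more than $2\theta$ in some coordinate. Then there is a test on that coordinate which $\pi$ passes and at least half the survivors clearly fail. Append it. The list remains feasible, so survivors remain, and the process stops after fewer than $m$ steps.

**Splitting the policies.** For a center $v$, let $\Pi_v=\{\pi\in\Pi:\|\pi-v\|_\infty\le2\theta\}$. Discard the empty cells, using one query each. Let $\pi_v(x)$ be the normalization of $(v(x)-2\theta)_+$, and put $\lambda=4K\theta$.

For $\pi\in\Pi_v$, the vector $(v(x)-2\theta)_+$ lies below $\pi(x)$ and has mass at least $1-\lambda$. Therefore
$$\pi=(1-\lambda)\pi_v+\lambda\,r_{v,\pi}\tag{5}$$
for some policy $r_{v,\pi}$. Let $\Pi_{\rm c}$ be the class of all $\pi_v$, and $\Pi_{\rm f}$ the class of all $r_{v,\pi}$.

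The class $\Pi_{\rm c}$ is known explicitly. It has log cardinality $\tilde O(\theta^{-p})$, and each member is within $\lambda$ of $\Pi$. Its entropy is thus $\tilde O(\varepsilon^{-p})$ at every scale. StableFTL, implemented by enumeration, has regret $\tilde O(\sqrt T\vee T^{1-1/p})$ against it.

The class $\Pi_{\rm f}$ has entropy at most $\tilde O(\theta^{-p})+(\lambda\varepsilon)^{-p}=\tilde O(\theta^{-p}\varepsilon^{-p})$ for $\varepsilon\le1$. A weighted query over it takes one convex query per cell, namely a linear objective with box constraints. By Corollary 5, ReplayFTL has regret $\tilde O\big((T/\theta)^{p/(p+1)}\big)$ against it.

**Combining the two.** Toss one coin before play begins. With probability $1-\lambda$ run the first algorithm, and with probability $\lambda$ run the second. The total number of queries is at most $(T+2)\sqrt Q\le Q$. By (5) and the linearity of $L$,
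$$\mathrm{Regret}(T,\Pi)\le\tilde O\Big(\sqrt T+T^{1-1/p}+\theta^{\frac1{p+1}}T^{\frac p{p+1}}\Big).$$
The last term is $\tilde O\big(T^{\frac p{p+1}}(\log Q)^{-\frac1{p(p+1)}}\big)$. It dominates $T^{1-1/p}$ because $\log Q\le T$. ∎
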